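\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\sT}{\mathsf T}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Query Complexity of Free Energy\\in Dense Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $\Theta(\eps^{-2})$ interactions are necessary and sufficient
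to estimate the free energy per vertex of a large dense Markov random field
to within $\eps$, at every fixed order $r$ and inverse temperature $\beta$.
The constant in the upper bound is polynomial in $r\beta$ and does not depend
on the alphabet. The algorithm is nonadaptive and runs in time polynomial in
$1/\eps$. The estimator of Jain, Koehler, and Mossel~\cite{jkm} reads
$\widetilde O(\eps^{-8r})$ interactions, and every method that reads a whole
induced submodel needs $\Omega(\eps^{-2r})$. Our proof builds a small tree of
candidate solutions to the mean-field equations and evaluates all of them
from one sparse sample, using multilevel Monte Carlo and chaining.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We consider the problem of estimating the free energy of a Markov random
field, that is, the logarithm of its normalizing constant. This quantity is
needed to evaluate likelihoods, and it is the target of variational
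inference. Our models are dense. They have $N$ vertices and pairwise
interactions of strength $O(1/N)$, or interactions of order $r$ with the
corresponding scaling. We ask how much of the model must be inspected to
learn its free energy per vertex to within $\eps$. The results of Borgs et
al.~\cite{bclsv} imply that the answer is bounded independently of $N$: for
Ising models, a random induced submodel on $2^{O(1/\eps^2)}$ vertices is
enough.

Jain, Koehler, and Mossel~\cite{jkm} reduced the number of vertices to
$O(\eps^{-8}\log(1/\eps))$ for binary models of any fixed order. They showed
that their estimator can require $\Omega(\eps^{-1/2})$ vertices, which left
the correct exponent open. The gap is wider when we count the interactions
that are read. Their submodel contains $\widetilde O(\eps^{-16})$
interactions for an Ising model and $\widetilde O(\eps^{-8r})$ at order $r$.
We prove that, at any fixed temperature, the correct exponent is two for both
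vertices and interactions.

\begin{theorem}[Main result, informal]
\label{thm:informal}
At every fixed order and temperature, and over arbitrary finite alphabets,
the number of interactions needed to estimate the free energy per vertex of
a large dense Markov random field to within $\eps$ is $\Theta(\eps^{-2})$.
The same is true of the number of vertices.
\end{theorem}

Thus the free energy can be estimated at the same rate as the edge density
of a graph. We make no assumption of high temperature, ferromagnetism, or
uniqueness of the mean-field solution.

\paragraph{Related work.}
The zero-temperature version of the problem is to estimate the optimum of a
dense constraint satisfaction problem. It goes back to Goldreich, Goldwasser,
and Ron~\cite{ggr}. Samples of $\widetilde O(\eps^{-4})$ vertices were shown
to suffice for Boolean problems in~\cite{adkk,rv,ms}, and larger alphabets
and arities were studied in~\cite{bhhs,bernasconi}. Recently, Bender and
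Krauthgamer~\cite{bk} and Bei and Wu~\cite{bw} sharpened these vertex bounds
for Max-Cut and for dense Max-$r$CSP, respectively.

These results concern the instance induced on a random set of vertices. No
improvement in the analysis of induced instances can give
Theorem~\ref{thm:informal}. Indeed, $\Omega(\eps^{-2})$ vertices are
necessary, and they span $\Omega(\eps^{-2r})$ interactions. Our algorithm
can afford only a constant number of interactions per sampled vertex, on
average. It must also use the fact that the temperature is positive, since
Theorem~\ref{thm:lower} rules out a nonadaptive bound with exponent two that
holds uniformly over temperatures.

We start from exhaustive sampling~\cite{akk,ggr}. In this method one guesses
the labels of $k$ sampled vertices and lets every other vertex respond to
them. At positive temperature the response is smooth, so $k=O(1/\eps)$
suffices. Two obstacles remain. Computing the response of one vertex takes
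$k$ queries, and a union bound over all guesses multiplies the sample size by
a further factor of $k$. Together these give $\eps^{-4}$ queries. We remove
the first factor with the antithetic multilevel estimator for functions of
expectations~\cite{giles,bg}. To remove the second, we replace the guesses
by a tree of bounded degree and chain along its edges.

The tree is built with Maurey's empirical method~\cite{pisier}, applied to
the difference between the optimum and its current approximation. As in the
fractional covers of Alon et al.~\cite{alon}, we show at each scale that a
fixed prior gives enough mass to good approximations. The fixed-point
equation allows us to make this mass independent of the scale.

Other related work bounds the error of the mean-field
approximation~\cite{jkmmf,jkr,augeri} and describes Gibbs measures by
approximate solutions of the mean-field equations~\cite{eg}. For Ising
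models, Koehler, Lee, and Risteski~\cite{klr} obtain polynomial-time
algorithms when the interaction matrix has few large eigenvalues. Our tree
exploits a similar low-dimensional structure, for models of any order and
without access to the whole model.

\section{Model and main result}
\label{sec:model}

Let $V=[N]$ be the vertex set and let $\Sigma$ be a finite alphabet. Fix an
order $r\ge2$ and an inverse temperature $\beta\ge1$, and put $L=r\beta$.
Each vertex $x$ has a prior $\pi_x$ on $\Sigma$ with full support, which may
encode an arbitrary external field. Each tuple $e\in V^r$ has an
\emph{interaction} $\theta_e:\Sigma^r\to[-1,1]$. We assume that
$\theta_e(c)$ is unchanged when the same permutation is applied to $e$ and
$c$, and that $\theta_e=0$ when $e$ repeats a vertex. The energy of
$\sigma\in\Sigma^V$ and the \emph{free energy per vertex} are
\begin{equation}
 H(\sigma)=\frac{\beta}{rN^{r-1}}\sum_{e\in V^r}\theta_e(\sigma_e),
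 \qquad
 F=\frac1N\log\sum_{\sigma\in\Sigma^V}e^{H(\sigma)}
   \prod_{x\in V}\pi_x(\sigma_x).
 \label{eq:model}
\end{equation}
The Gibbs distribution $\cG$ gives $\sigma$ probability proportional to its
term in the last sum. Smaller values of $\beta$ are covered by rescaling
$\theta$. For example, the Ising model with energy $\sigma^\top A\sigma$,
where $A$ is symmetric with zero diagonal and $|A_{xy}|\le\beta/(2N)$, has
this form with $r=2$ and uniform priors. Its partition function $Z$ satisfies
$F=N^{-1}\log Z-\log2$.

\begin{definition}[Queries]
An algorithm knows $N$, $\Sigma$, $r$, and $\beta$. A \emph{query} at
$e\in V^r$ returns the table $\theta_e$ and the priors of the vertices of
$e$. We say that the query \emph{touches} these vertices. The algorithm is
\emph{nonadaptive} if it chooses all queries before receiving any answer.
\end{definition}

We measure time in real arithmetic operations, counting exponentials,
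logarithms, and uniform random draws as single operations. The letter $C$
denotes a universal constant whose value may change between occurrences.

\begin{theorem}[Main result: estimating the free energy]
\label{thm:main}
For every $\eps\in(0,1]$, there is a nonadaptive algorithm that makes at most
\[
 C(r\beta)^{10}\eps^{-2}
\]
queries, runs in time $|\Sigma|^r(L/\eps)^{O(L^3)}$, and returns a number
$\widehat F$ and a description of a product distribution $\widehat p$ on
$\Sigma^V$. For every model with $N\ge64r\beta^3/\eps^2$, with probability at
least $4/5$,
\[
 |\widehat F-F|\le\eps
 \qquad\text{and}\qquad
 \KL(\widehat p\,\|\,\cG)\le\eps N.
\]
Each marginal of $\widehat p$ can be computed with $O(r^2\beta^5/\eps)$
further queries.
\end{theorem}

At fixed temperature, the running time also improves on the bound
$2^{\widetilde O(1/\eps^2)}$ given for general models in~\cite{jkm}. The next
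theorem shows that the number of queries is optimal in $\eps$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Suppose an algorithm estimates $F$ to within $\eps$, with probability at
least $2/3$, on every model with $|\Sigma|=2$. The following hold for all
sufficiently large $N$.
\begin{enumerate}
\item[(a)] If $\eps\le\beta/(96r)$, then the algorithm touches
$\Omega(\beta^2/(r\eps)^2)$ vertices in the worst case, even if it is
adaptive.
\item[(b)] If $r=2$, $\beta\ge4$, $\eps\le1/2$, and the algorithm is
nonadaptive, then it makes $\Omega(\beta^4)$ queries in the worst case.
\end{enumerate}
\end{theorem}

A query touches at most $r$ vertices, so Theorem~\ref{thm:main} and part~(a)
give Theorem~\ref{thm:informal}. Part~(b) shows that no nonadaptive bound of
the form $O((\beta/\eps)^a)$ with $a<4$ can hold at all temperatures.

\begin{remark}[Scope]
We determine the dependence on $\eps$. We do not determine the optimal powers
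of $r$ and $\beta$, and we do not treat the sparser models allowed by the
Frobenius-norm bounds of~\cite{jkm}. The condition on $N$ is used only to
compare $F$ with its mean-field approximation $F^*$, defined below. The
algorithm estimates $F^*$ to within $\eps$ for every $N$.
\end{remark}

\section{Preliminaries: random tilts and mean-field equations}
\label{sec:preliminaries}

\subsection{Divergences and random tilts}

For a signed measure $P$ and a function $g$ on a finite set, write
$\ip Pg=\sum_cP(c)g(c)$. The Hellinger distance between distributions is
$\dH(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use the standard inequalities
\begin{equation}
 \|P-Q\|_1^2\le2\KL(P\|Q),\qquad
 \dH(P,Q)^2\le\KL(P\|Q),\qquad
 \|P-Q\|_1\le2\dH(P,Q).
 \label{eq:divergences}
\end{equation}
A random variable $X$ is \emph{$v$-subgaussian} if
$\EE e^{\lambda X}\le e^{\lambda^2v^2/2}$ for all real $\lambda$. In that
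case $\EE X=0$ and $\EE e^{X^2/(4v^2)}\le\sqrt2$. By Hoeffding's lemma, a sum
of $n$ martingale differences, each conditionally confined to an interval of
length $2a$, is $a\sqrt n$-subgaussian. We also use the norm
$\|X\|_{\psi_1}=\inf\{b>0:\EE e^{|X|/b}\le2\}$, which satisfies
$\EE|X|\le\|X\|_{\psi_1}$.

The following lemma replaces union bounds over the alphabet. Its first part
is the usual information bound on selection bias~\cite{rz}.

\begin{lemma}[Random tilts]
\label{lem:tilt}
Let $P$ be a fixed distribution with full support on a finite set. Let $\xi$
be a random function on this set such that each $\xi(c)$ is $v$-subgaussian.
\begin{enumerate}
\item[(a)] Every random distribution $Q$ satisfies
$\EE\ip Q\xi\le v\sqrt{2\,\EE\KL(Q\|P)}$.
\item[(b)] Let $\Delta$ be a random function with $\|\Delta\|_\infty\le a$,
and let $Q\propto Pe^{\xi+\Delta}$. Then $\EE\KL(Q\|P)\le2(v+a)^2$.
\end{enumerate}
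In both parts the random objects may depend on each other arbitrarily.
\end{lemma}
\begin{proof}
Put $\kappa=\EE\KL(Q\|P)<\infty$. For $\lambda>0$, the Gibbs variational
principle gives $\lambda\ip Q\xi\le\KL(Q\|P)+\log\ip P{e^{\lambda\xi}}$. By
Jensen's inequality, $\EE\ip Q\xi\le\kappa/\lambda+\lambda v^2/2$.
Minimizing over $\lambda$ proves~(a). For~(b), note that
\[
 \KL(Q\|P)\le\KL(Q\|P)+\KL(P\|Q)=\ip{Q-P}{\xi+\Delta}.
\]
Take expectations and use $\EE\ip P\xi=0$, part~(a),
and~\eqref{eq:divergences}. This gives $\kappa\le(v+a)\sqrt{2\kappa}$, which
is the claim.
\end{proof}

\subsection{The mean-field approximation}

We identify a product distribution $p$ with its marginals $(p_x)_{x\in V}$.
For a tuple $y$ of vertices, let $p_y=\bigotimes_ip_{y_i}$. The symbols
$\EE_x$, $\EE_y$, and $\EE_e$ denote uniform averages over $V$, $V^{r-1}$,
and $V^r$. Define
\begin{equation}
 \Phi(p)=\frac\beta r\,\EE_e\ip{p_e}{\theta_e}-\EE_x\KL(p_x\|\pi_x),
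 \qquad F^*=\max_p\Phi(p).
 \label{eq:mean-field}
\end{equation}
Since $\theta_e$ vanishes on tuples with a repeated vertex, the definitions
give
\begin{equation}
 \KL(p\,\|\,\cG)=N\bigl(F-\Phi(p)\bigr).
 \label{eq:gibbs}
\end{equation}

\begin{proposition}[Mean-field error; cf.~\cite{jkr,augeri}]
\label{prop:gap}
We have $0\le F-F^*\le2\beta\sqrt{L/N}$.
\end{proposition}
We need this bound without dependence on $\Sigma$, so we give a proof in
Appendix~\ref{app:gap}.

For the rest of the paper, fix a maximizer $p^*$ of $\Phi$ and define its
\emph{field} by
\[
 h^*_x(c)=\EE_y\ip{p^*_y}{\theta_{(x,y)}(c,\cdot)}\in[-1,1].
\]

\begin{lemma}[Quadratic loss]
\label{lem:quadratic}
We have $p^*_x\propto\pi_xe^{\beta h^*_x}$ for every $x$. Moreover, every
product distribution $p$ satisfies
\[
 F^*-\Phi(p)\le L\,\EE_x\KL(p_x\|p^*_x).
\]
\end{lemma}
\begin{proof}
Hold all marginals except $p_x$ at their optimal values. Then $N\Phi$ equals
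$\beta\ip{p_x}{h^*_x}-\KL(p_x\|\pi_x)$ plus a constant. The unique maximizer
of this expression is proportional to $\pi_xe^{\beta h^*_x}$, which proves
the first claim. It follows that
\begin{equation}
 \KL(p_x\|\pi_x)-\KL(p^*_x\|\pi_x)
 =\KL(p_x\|p^*_x)+\beta\ip{p_x-p^*_x}{h^*_x}.
 \label{eq:three-point}
\end{equation}
Put $\kappa=\EE_x\KL(p_x\|p^*_x)$, $p^t_x=p^*_x+t(p_x-p^*_x)$, and
$U(t)=\EE_e\ip{p^t_e}{\theta_e}$. By symmetry,
$U'(0)=r\,\EE_x\ip{p_x-p^*_x}{h^*_x}$. The coordinates of $e$ are independent,
so for $t\in[0,1]$,
\[
 |U''(t)|\le r(r-1)\bigl(\EE_x\|p_x-p^*_x\|_1\bigr)^2\le2r(r-1)\kappa.
\]
Expand $U(1)$ about zero. In $\Phi(p^*)-\Phi(p)$, the linear term of this
expansion cancels the last term of~\eqref{eq:three-point}. What remains is at
most $\kappa+\beta(r-1)\kappa\le L\kappa$.
\end{proof}

\subsection{New component: an anchored fixed-point map}
\label{subsec:anchors}

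Draw $k$ independent uniform tuples $Y_1,\ldots,Y_k\in V^{r-1}$, called
\emph{anchors}, and let $\cA=[k]\times\Sigma^{r-1}$. A signed measure $\nu$
on $\cA$ determines a field and a product distribution on all of $V$ by
\begin{equation}
 h^\nu_x(c)=\sum_{(t,b)\in\cA}\nu(t,b)\,\theta_{(x,Y_t)}(c,b),
 \qquad p^\nu_x\propto\pi_xe^{\beta h^\nu_x}.
 \label{eq:response}
\end{equation}
The field is linear in $\nu$, and $\|h^\nu_x\|_\infty\le\|\nu\|_1$. In the
other direction, a product distribution $p$ determines the distribution
\[
 \nu_p(t,b)=p_{Y_t}(b)/k
\]
on $\cA$. For two product distributions,
\begin{equation}
 \dH(\nu_p,\nu_{p'})^2\le\KL(\nu_p\|\nu_{p'})
 =\frac1k\sum_{t=1}^k\sum_{i=1}^{r-1}
   \KL\bigl(p_{Y_{t,i}}\,\|\,p'_{Y_{t,i}}\bigr).
 \label{eq:tensor}
\end{equation}

\begin{definition}[Anchored map and states]
The \emph{anchored map} is $\sT\nu=\nu_{p^\nu}$. A \emph{state} is a
distribution of the form $\nu_p$ that satisfies $\nu_p\le e^{10L}\nu_\pi$
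pointwise. We write $\nu_*=\nu_{p^*}$.
\end{definition}

Both $\nu_\pi$ and $\nu_*$ are states. So is $\sT\nu$ whenever
$\|\nu\|_1\le5$, because then $p^\nu_x\le e^{10\beta}\pi_x$. The $(r-1)k^2$
queries $(Y_{t,i},Y_{t'})$ determine $\nu_\pi$ and the entire map $\sT$. They
do not determine $\nu_*$, but $\nu_*$ is nearly a fixed point.

\begin{lemma}[Approximate fixed point]
\label{lem:fixed}
For every fixed $x\in V$ and $c\in\Sigma$, the variable
$h^{\nu_*}_x(c)-h^*_x(c)$ is $k^{-1/2}$-subgaussian. Furthermore,
\[
 \EE\,\dH(\sT\nu_*,\nu_*)^2\le8r\beta^2/k.
\]
\end{lemma}
\begin{proof}
The value $h^{\nu_*}_x(c)$ is the average of the independent variables
$\ip{p^*_{Y_t}}{\theta_{(x,Y_t)}(c,\cdot)}$. These lie in $[-1,1]$ and have
mean $h^*_x(c)$, which proves the first claim.

Now condition on $Y_t$ and take $x=Y_{t,i}$. The $t$th variable is zero,
since $(x,Y_t)$ repeats a vertex. Hence $h^{\nu_*}_x(c)-h^*_x(c)$ is a
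$k^{-1/2}$-subgaussian variable minus $h^*_x(c)/k$.
Lemma~\ref{lem:tilt}(b) gives
\[
 \EE\bigl[\KL(p^{\nu_*}_x\|p^*_x)\mid Y_t\bigr]
 \le2\beta^2(k^{-1/2}+k^{-1})^2\le8\beta^2/k.
\]
The second claim follows from~\eqref{eq:tensor}.
\end{proof}

\section{Proof overview}
\label{sec:overview}

The algorithm constructs a finite set $\cC$ of states, estimates
$\Phi(p^\nu)$ for each $\nu\in\cC$, and returns the largest estimate. Every
candidate has value at most $F^*$, so the set only needs to contain one good
candidate. In this section we treat $r$ and $\beta$ as constants.

\paragraph{Step 1: a tree of candidates.}
Suppose that a state $\nu$ is within distance $\gamma$ of $\nu_*$. The
difference $\nu_*-\nu$ has total mass $O(\gamma)$, so $s$ signed atoms sampled
from it reproduce its field up to noise of size $O(\gamma/\sqrt s)$. Add these
atoms to $\nu$ and apply $\sT$. Since $\sT\nu_*$ is close to $\nu_*$, a
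constant value of $s$ halves the distance. We cannot sample from the unknown
difference, but Section~\ref{sec:tree} shows that atoms drawn from $\nu_\pi$
also succeed with constant probability. Repeated trials give a tree of
constant degree that reaches distance $O(k^{-1/2})$ from $\nu_*$. By
Lemma~\ref{lem:quadratic}, the resulting loss in value is $O(1/k)$. We take
$k=\Theta(1/\eps)$, and this step makes $O(\eps^{-2})$ queries.

\paragraph{Step 2: evaluating a candidate from few anchors.}
The value $\Phi(p^\nu)$ is the mean of a smooth function of the fields on a
random tuple. Replacing these fields by averages over $m$ random anchors
introduces a bias of order $1/m$. Section~\ref{sec:multilevel} corrects the
bias by comparing $m$ anchors with their two halves, for $m$ ranging over a
geometric sequence. The linear terms cancel, so each correction has size
$O(1/m)$ and costs $O(m)$ queries. We use $O(\eps^{-2}m^{-3/2})$ samples for
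this correction. Both the errors and the costs then form convergent series.

\paragraph{Step 3: evaluating all candidates by chaining.}
All candidates use the same queries. The tree has $\eps^{-O(1)}$ nodes, so a
union bound would lose a factor of $\log(1/\eps)$. However, the estimates at a
node and its parent are close, and their distance decreases geometrically
with depth. Section~\ref{sec:chaining} sums the deviations along the edges of
the tree and obtains a uniform bound without this factor.

\section{A tree of candidate solutions}
\label{sec:tree}

Set
\[
 s=\lceil256r\beta^2\rceil,\qquad K=23Ls,\qquad B=\lceil4e^K\rceil,
\]
so that $K\le CL^3$. Let $\rho_0$ be the product of $\nu_\pi$ and the uniform
distribution on $\{-1,1\}$. A \emph{proposal} from a state $\nu$ at scale
$\gamma\in(0,2]$ is $\sT\widetilde\nu$, where
\begin{equation}
 \widetilde\nu=\nu+\frac{2\gamma}s\sum_{i=1}^s\zeta_i\delta_{a_i}
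 \label{eq:proposal}
\end{equation}
and the pairs $(a_i,\zeta_i)$ are independent draws from $\rho_0$. Since
$\|\widetilde\nu\|_1\le5$, every proposal is a state.

\begin{lemma}[Mass of good proposals]
\label{lem:proposal}
Fix the anchors, a scale $\gamma\in(0,2]$, and a state $\nu$. Suppose that
$\dH(\nu,\nu_*)\le\gamma$ and $\dH(\sT\nu_*,\nu_*)\le\gamma/4$. Then a
proposal from $\nu$ at scale $\gamma$ is within Hellinger distance $\gamma/2$
of $\nu_*$ with probability at least $e^{-K}$.
\end{lemma}
\begin{proof}
We first draw the atoms from a distribution that depends on $\nu_*$, and then
change measure. Let $w=\nu_*-\nu$ and $\bar\nu=(\nu_*+\nu)/2$. Since
$(\sqrt{\nu_*}+\sqrt\nu)^2\le4\bar\nu$,
\begin{equation}
 \|w\|_1^2\le\sum_{a\in\cA}\frac{w(a)^2}{\bar\nu(a)}
 \le4\dH(\nu,\nu_*)^2\le4\gamma^2.
 \label{eq:chi}
\end{equation}
Define distributions on $\cA\times\{-1,1\}$ by
\[
 \bar\rho(a,\zeta)=\frac{\bar\nu(a)}2,\qquad
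 \rho(a,\zeta)=\frac{\max\{\zeta w(a),0\}}{2\gamma}
   +\Bigl(1-\frac{\|w\|_1}{2\gamma}\Bigr)\bar\rho(a,\zeta).
\]
Under $\rho$, the signed measure $2\gamma\zeta\delta_a$ has mean $w$.

Suppose the pairs in~\eqref{eq:proposal} are drawn from $\rho$. Then
$\EE\widetilde\nu=\nu_*$, and each atom contributes a number in
$[-2\gamma/s,2\gamma/s]$ to $h^{\widetilde\nu}_x(c)$. Hence
$h^{\widetilde\nu}_x(c)-h^{\nu_*}_x(c)$ is $(2\gamma/\sqrt s)$-subgaussian.
Lemma~\ref{lem:tilt}(b) and~\eqref{eq:tensor} give
\[
 \EE\,\dH(\sT\widetilde\nu,\sT\nu_*)^2
 \le\frac{8r\beta^2\gamma^2}s\le\frac{\gamma^2}{32}.
\]
By Markov's inequality, the event
$E=\{\dH(\sT\widetilde\nu,\sT\nu_*)\le\gamma/4\}$ has
$\rho^{\otimes s}(E)\ge1/2$. On $E$, the triangle inequality gives
$\dH(\sT\widetilde\nu,\nu_*)\le\gamma/2$.

We now compare $\rho$ with $\rho_0$. By~\eqref{eq:chi} and the triangle
inequality in $L_2(\bar\rho)$,
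\[
 \|\rho/\bar\rho\|_{L_2(\bar\rho)}
 \le\Bigl(\frac1{2\gamma^2}\sum_a\frac{w(a)^2}{\bar\nu(a)}\Bigr)^{1/2}+1
 \le\sqrt2+1.
\]
Jensen's inequality then gives $\KL(\rho\|\bar\rho)\le2\log(1+\sqrt2)\le2$.
Because $\nu$ and $\nu_*$ are states, $\bar\rho\le e^{10L}\rho_0$. Therefore
$\KL(\rho\|\rho_0)\le2+10L\le11L$. Applying data processing to the indicator
of $E$, we obtain
\[
 11Ls\ge\KL(\rho^{\otimes s}\|\rho_0^{\otimes s})
 \ge\frac12\log\frac1{\rho_0^{\otimes s}(E)}-\log2.
\]
Thus $\rho_0^{\otimes s}(E)\ge e^{-22Ls}/4\ge e^{-K}$.
\end{proof}

\paragraph{Construction of the tree.}
Put $\gamma_j=2^{1-j}$. Let $J$ be the least nonnegative integer with
$18L\beta^2\gamma_J^2\le\eps/80$, and use
$k=\lceil640r\beta^2\gamma_J^{-2}\rceil$ anchors. Then
\begin{equation}
 J+1\le C\log(L/\eps),\qquad k\le Cr^2\beta^5/\eps.
 \label{eq:parameters}
\end{equation}
The root is $\nu_\pi$ and has depth zero. Each node $\nu$ at depth $j<J$
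draws $B$ independent proposals at scale $\gamma_j$. Its children are those
proposals that lie within Hellinger distance $2\gamma_j$ of $\nu$. Let $\cC$
be the set of nodes at depth $J$.

There are at most $B^j$ nodes at depth $j$. By~\eqref{eq:divergences}, a node
$\nu$ at depth $j\ge1$ and its parent $\nu'$ always satisfy
\begin{equation}
 \|\nu-\nu'\|_1\le4\gamma_{j-1}=16\cdot2^{-j}.
 \label{eq:edge-length}
\end{equation}

\begin{proposition}[A good candidate]
\label{prop:candidate}
With probability at least $17/20$, some $\nu\in\cC$ satisfies
$\Phi(p^\nu)\ge F^*-\eps/4$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:fixed} gives $\EE\,\dH(\sT\nu_*,\nu_*)^2\le\gamma_J^2/80$.
Hence, with probability at least $19/20$, the anchors satisfy
$\dH(\sT\nu_*,\nu_*)\le\gamma_J/2$. This is at most $\gamma_j/4$ for all
$j<J$. Fix such anchors.

Call a node at depth $j$ \emph{good} if its Hellinger distance from $\nu_*$ is
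at most $\gamma_j$. The root is good, since $\dH\le\sqrt2$. By
Lemma~\ref{lem:proposal}, each proposal from a good node at depth $j$ is
within $\gamma_{j+1}$ of $\nu_*$ with probability at least $e^{-K}$. Such a
proposal is within $3\gamma_j/2$ of the node, so it becomes a good child.

We claim that the subtree of a good node fails to contain a good node of
depth $J$ with probability at most $1/20$. This is immediate at depth $J$.
If it holds at depth $j+1$, then independence of the proposals and their
subtrees bounds the failure probability at depth $j$ by
\[
 \Bigl(1-\frac{19}{20}e^{-K}\Bigr)^B\le e^{-19/5}<\frac1{20}.
\]
This proves the claim. Over both the anchors and the proposals, $\cC$
therefore contains a good node with probability at least $18/20$.

We now remove the conditioning on the anchors. Let $\nu^\circ$ be the first
good node in $\cC$, and let $\nu^\circ=\nu_*$ if there is none. In either case
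$\|h^{\nu^\circ}_x-h^{\nu_*}_x\|_\infty\le2\gamma_J$. For each fixed $x$,
apply Lemma~\ref{lem:tilt}(b) with $P=p^*_x$,
$\xi=\beta(h^{\nu_*}_x-h^*_x)$, and
$\Delta=\beta(h^{\nu^\circ}_x-h^{\nu_*}_x)$. By Lemma~\ref{lem:fixed},
\[
 \EE\KL(p^{\nu^\circ}_x\|p^*_x)
 \le2\beta^2(k^{-1/2}+2\gamma_J)^2\le18\beta^2\gamma_J^2.
\]
By Lemma~\ref{lem:quadratic}, the nonnegative variable
$F^*-\Phi(p^{\nu^\circ})$ has mean at most $\eps/80$. It exceeds $\eps/4$ with
probability at most $1/20$, and the proposition follows.
\end{proof}

\section{A multilevel estimator for the mean-field value}
\label{sec:multilevel}

Throughout this section the anchors are fixed. For $e\in V^r$ and a
distribution $\nu$ on $\cA$, define
\[
 f(e,\nu)=\frac1r\Bigl(\beta\ip{p^\nu_e}{\theta_e}
   -\KL(p^\nu_e\|\pi_e)\Bigr).
\]
Then $\EE_ef(e,\nu)=\Phi(p^\nu)$. Since $p^\nu_e\le e^{2L}\pi_e$, we also have
$|f(e,\nu)|\le3\beta$.

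For a state $\nu$ and $t\in[k]$, let $\nu^{(t)}$ be $\nu$ conditioned on its
first coordinate being $t$. For a list $I\in[k]^m$, put
\[
 \nu^I=\frac1m\sum_{i=1}^m\nu^{(I_i)}.
\]
The first coordinate of a state is uniform, so $\EE\nu^I=\nu$ when $I$ is
uniform. The $rm+1$ queries $e$ and $(e_j,Y_{I_i})$ determine $f(e,\nu^I)$ for
all states $\nu$ at once.

\begin{lemma}[Smoothness]
\label{lem:smooth}
Fix $e\in V^r$.
\begin{enumerate}
\item[(a)] For all distributions $\nu,\nu'$ on $\cA$,
$|f(e,\nu)-f(e,\nu')|\le2\beta L\|\nu-\nu'\|_1$.
\item[(b)] For every state $\nu$ there is a linear functional
$\Lambda_{e,\nu}$ such that, for every $m\ge16L^2$ and uniform $I\in[k]^m$,
the remainder
\[
 R_I=f(e,\nu^I)-f(e,\nu)-\Lambda_{e,\nu}(\nu^I-\nu)
\]
satisfies $\|R_I\|_{\psi_1}\le80\beta L^2/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $c\in\Sigma^r$, let $u^\nu(c)=\beta\sum_{i=1}^rh^\nu_{e_i}(c_i)$. This
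function is linear in $\nu$, satisfies $\|u^\nu\|_\infty\le L\|\nu\|_1$, and
gives $p^\nu_e\propto\pi_e\exp(u^\nu)$. Given distributions $\nu,\nu'$, set
\[
 w=u^{\nu'}-u^\nu,\qquad u_t=u^\nu+tw,\qquad
 P_t\propto\pi_e\exp(u_t),\qquad \phi_t=\beta\theta_e-u_t.
\]
For $t\in[0,1]$ we have $\|\phi_t\|_\infty\le2L$. The function
$G(t)=f(e,(1-t)\nu+t\nu')$ satisfies
\[
 rG(t)=\ip{P_t}{\phi_t}+\log\ip{\pi_e}{\exp(u_t)}.
\]
Differentiating twice gives
\begin{align*}
 rG'(t)&=\Cov_{P_t}(\phi_t,w),\\
 rG''(t)&=\Cov_{P_t}\bigl(\phi_t,(w-\ip{P_t}w)^2\bigr)-\Var_{P_t}(w).
\end{align*}
The first identity yields
$|G'(t)|\le2\beta\|w\|_\infty\le2\beta L\|\nu-\nu'\|_1$, which proves~(a).
The second yields
$|G''(t)|\le r^{-1}(4L+1)\Var_{P_t}(w)\le5\beta\Var_{P_t}(w)$.

The derivative $G'(0)$ is linear in $\nu'-\nu$, and we take it as the
definition of $\Lambda_{e,\nu}$. Let $\nu'=\nu^I$ and
$\bar w=w-\ip{P_0}w$. The function $t\mapsto\log\ip{P_0}{\exp(t\bar w)}$ has
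value and derivative zero at $t=0$, and its second derivative is
$\Var_{P_t}(w)$. Taylor's formula, applied to both this function and $G$,
gives
\[
 |R_I|\le5\beta\int_0^1(1-t)\Var_{P_t}(w)\,dt
 =5\beta\log\ip{P_0}{\exp(\bar w)}
 \le5\beta\log\ip{P_0}{\exp(\bar w^2)}.
\]
The last step uses $\exp(z)\le z+\exp(z^2)$ and $\ip{P_0}{\bar w}=0$.

The distribution $P_0$ does not depend on $I$. For each $c$, the variable
$\bar w(c)$ is therefore a centered average of $m$ independent variables in
$[-2L,2L]$, and so it is $(2L/\sqrt m)$-subgaussian. With
$\alpha=m/(16L^2)\ge1$, Jensen's inequality gives
\[
 \EE\exp\Bigl(\frac{\alpha|R_I|}{5\beta}\Bigr)
 \le\EE\ip{P_0}{\exp(\alpha\bar w^2)}\le\sqrt2.
\]
This proves~(b).
\end{proof}

Let $m_\ell=2^\ell\lceil16L^2\rceil$. A \emph{level-$\ell$ sample} consists of
independent uniform $e\in V^r$ and $I\in[k]^{m_\ell}$. For $\ell\ge1$, let
$I'$ and $I''$ be the two halves of $I$. Define
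\begin{equation}
 D_0(\nu)=f(e,\nu^I),\qquad
 D_\ell(\nu)=f(e,\nu^I)-\frac{f(e,\nu^{I'})+f(e,\nu^{I''})}2
 \quad(\ell\ge1).
 \label{eq:levels}
\end{equation}

\begin{lemma}[Multilevel differences]
\label{lem:levels}
For all states $\nu,\nu'$ and all integers $\ell,M\ge0$,
\begin{align}
 \Bigl|\sum_{i=0}^M\EE D_i(\nu)-\Phi(p^\nu)\Bigr|&\le5\beta2^{-M},
 \label{eq:bias}\\
 \|D_\ell(\nu)\|_{\psi_1}&\le15\beta2^{-\ell},
 \label{eq:size}\\
 \EE|D_\ell(\nu)-D_\ell(\nu')|&\le4\beta L\|\nu-\nu'\|_1.
 \label{eq:continuity}
\end{align}
In~\eqref{eq:continuity}, both variables are computed from the same sample.
\end{lemma}
\begin{proof}
For a list of length $m_\ell$, Lemma~\ref{lem:smooth}(b) gives
$\|R_I\|_{\psi_1}\le5\beta2^{-\ell}$. This holds conditionally on each $e$,
and hence also unconditionally.

The sum in~\eqref{eq:bias} telescopes to $\EE f(e,\nu^I)$, where $I$ has
length $m_M$. The linear term $\Lambda_{e,\nu}(\nu^I-\nu)$ has mean zero, so
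the difference from $\Phi(p^\nu)$ is $\EE R_I$. This proves~\eqref{eq:bias}.

For $\ell\ge1$, we have $\nu^I=(\nu^{I'}+\nu^{I''})/2$. The constant and linear
terms in~\eqref{eq:levels} therefore cancel, and
$D_\ell(\nu)=R_I-(R_{I'}+R_{I''})/2$. The triangle inequality
gives~\eqref{eq:size}. For $\ell=0$, it follows from $|f|\le3\beta$.

Finally, for a uniform list $I$ of any length,
\[
 \EE\|\nu^I-(\nu')^I\|_1
 \le\frac1k\sum_{t=1}^k\|\nu^{(t)}-(\nu')^{(t)}\|_1=\|\nu-\nu'\|_1.
\]
Applying Lemma~\ref{lem:smooth}(a) to each term of~\eqref{eq:levels}
proves~\eqref{eq:continuity}.
\end{proof}

\section{Evaluating all candidates by chaining}
\label{sec:chaining}

Let $M$ be the least nonnegative integer with $5\beta2^{-M}\le\eps/8$, so that
$2^M\le80\beta/\eps$. For a universal constant $C_0\ge1$ to be chosen below,
set
\[
 n=C_0\beta^2L^4/\eps^2,\qquad n_\ell=\lceil2^{-3\ell/2}n\rceil.
\]
For each $0\le\ell\le M$, draw $n_\ell$ independent level-$\ell$ samples,
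independently of the anchors and the tree. Let $\overline D_\ell(\nu)$ be the
average of $D_\ell(\nu)$ over these samples, and define
\[
 \widehat\Phi(\nu)=\sum_{\ell=0}^M\overline D_\ell(\nu).
\]

\subsection{A uniform deviation bound}

Equation~\eqref{eq:size} is small at high levels of the estimator, while
\eqref{eq:continuity} is small on deep edges of the tree. The following form
of Bernstein's inequality uses both facts. Its proof is in
Appendix~\ref{app:maximal}.

\begin{lemma}[Maximal inequality]
\label{lem:maximal}
Let $X_1,\ldots,X_A$ be jointly distributed, with $\|X_i\|_{\psi_1}\le b$ and
$\EE|X_i|\le ab$ for all $i$, where $a,b>0$. Let $\overline X_i$ be the
average of $X_i$ over $n'$ independent copies of the vector. Then
\[
 \EE\max_{i\le A}|\overline X_i-\EE X_i|
 \le Cb\left(a^{1/4}\sqrt{\frac{\log(2A)}{n'}}+\frac{\log(2A)}{n'}\right).
\]
\end{lemma}

\begin{proposition}[Simultaneous evaluation]
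\label{prop:uniform}
Fix any realization of the anchors and the tree. If $C_0$ is sufficiently
large, then with probability at least $19/20$,
\[
 |\widehat\Phi(\nu)-\Phi(p^\nu)|\le\eps/4
 \qquad\text{for every }\nu\in\cC.
\]
\end{proposition}
\begin{proof}
We may assume that $\cC$ is nonempty. Fix a level $\ell$. Let
$X_\nu=D_\ell(\nu)$ if $\nu$ is the root, and let
$X_\nu=D_\ell(\nu)-D_\ell(\nu')$ if $\nu$ has parent $\nu'$. For $\nu\in\cC$,
the variable $D_\ell(\nu)$ is the sum of these increments along the path from
the root to $\nu$.

By~\eqref{eq:size}, every increment has $\psi_1$ norm at most
$b=30\beta2^{-\ell}$. At depth $j\ge1$, equations~\eqref{eq:edge-length}
and~\eqref{eq:continuity} give $\EE|X_\nu|\le64\beta L2^{-j}$. At every depth
$j\ge0$, we therefore have $\EE|X_\nu|\le a_jb$, where
\[
 a_j=\min\{1,3L2^{\ell-j}\},\qquad
 a_j^{1/4}\le(3L2^{\ell-j})^{1/8}.
\]
There are at most $B^j$ nodes at depth $j$, and $\log(2B^j)\le C(j+1)L^3$.
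Apply Lemma~\ref{lem:maximal} at each depth and sum:
\begin{align*}
 \EE\max_{\nu\in\cC}|\overline D_\ell(\nu)-\EE D_\ell(\nu)|
 &\le C\beta2^{-\ell}\sum_{j=0}^J
   \left((L2^{\ell-j})^{1/8}\sqrt{\frac{(j+1)L^3}{n_\ell}}
         +\frac{(j+1)L^3}{n_\ell}\right)\\
 &\le C\beta\left(\frac{2^{-\ell/8}L^2}{\sqrt n}
         +\frac{2^{\ell/2}(J+1)^2L^3}{n}\right).
\end{align*}
The second line uses $n_\ell\ge2^{-3\ell/2}n$ and the convergence of
$\sum_j2^{-j/8}\sqrt{j+1}$.

Now sum over $\ell\le M$. We have $2^{M/2}\le C\sqrt{L/\eps}$, and
\eqref{eq:parameters} gives $(J+1)^2\le C\sqrt{L/\eps}$. Hence
\[
 \EE\max_{\nu\in\cC}|\widehat\Phi(\nu)-\EE\widehat\Phi(\nu)|
 \le C\left(\frac{\beta L^2}{\sqrt n}+\frac{\beta L^4}{\eps n}\right)
 \le\frac{C\eps}{\sqrt{C_0}}.
\]
Choose $C_0$ so that the right-hand side is at most $\eps/160$. By Markov's
inequality, the maximum is at most $\eps/8$ with probability at least
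$19/20$. The bias is at most $\eps/8$ by~\eqref{eq:bias}, which completes the
proof.
\end{proof}

\subsection{Completing the upper bound}

\paragraph{Accuracy.}
The algorithm chooses $\widehat\nu\in\cC$ maximizing $\widehat\Phi$ and
returns $\widehat F=\widehat\Phi(\widehat\nu)$ and
$\widehat p=p^{\widehat\nu}$. The latter is described by $\widehat\nu$ and the
anchors. If $\cC$ is empty, it returns $0$ and $\pi$.

With probability at least $4/5$, the conclusions of
Propositions~\ref{prop:candidate} and~\ref{prop:uniform} both hold. Since
$\Phi(p^\nu)\le F^*$ for every candidate, we then have
\[
 F^*-\frac\eps2\le\widehat F\le F^*+\frac\eps4,
 \qquad
 \Phi(\widehat p)\ge F^*-\frac{3\eps}4.
\]
If $N\ge64r\beta^3/\eps^2$, Proposition~\ref{prop:gap} gives
$0\le F-F^*\le\eps/4$. Thus $|\widehat F-F|\le\eps$, and~\eqref{eq:gibbs}
gives $\KL(\widehat p\,\|\,\cG)\le\eps N$.

\paragraph{Queries.}
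By~\eqref{eq:parameters}, reading the anchored map takes at most
$rk^2\le Cr^5\beta^{10}/\eps^2$ queries. The multilevel samples take
\[
 \sum_{\ell=0}^Mn_\ell(rm_\ell+1)
 \le CrL^2\sum_{\ell=0}^M\bigl(2^{-\ell/2}n+2^\ell\bigr)
 \le Cr^7\beta^8/\eps^2
\]
queries. Their locations depend only on the sampled tuples and lists, so the
algorithm is nonadaptive. By~\eqref{eq:response}, a marginal $\widehat p_x$ is
determined by the $k$ queries $(x,Y_t)$.

\paragraph{Running time.}
The algorithm draws at most $2B^J=(L/\eps)^{O(L^3)}$ proposals. Computing one
proposal, testing its distance from its parent, or evaluating $\widehat\Phi$
at one node takes $|\Sigma|^r(L/\eps)^{O(1)}$ operations. This proves
Theorem~\ref{thm:main}.

\section{Lower bounds}
\label{sec:lower}

Both parts of Theorem~\ref{thm:lower} use standard testing arguments. We give
two distributions over models under which the free energies are separated by
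more than $2\eps$, with probability tending to one as $N\to\infty$. The
transcripts of a successful estimator must then have total variation distance
at least $1/3-o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $\Sigma=\{-1,1\}$ and $\pi_x(1)=3/4$. Given $w\in\{0,1\}^V$, define, for
tuples of distinct vertices,
\[
 \theta_e(c)=\binom r2^{-1}\sum_{i<j}w_{e_i}w_{e_j}c_ic_j.
\]
This is a ferromagnetic Ising model on the vertices with $w_x=1$. Let
$\kappa(z)$ be the divergence from $\pi_x$ of the distribution on $\Sigma$
with mean $z$, and define the continuous function
\[
 g(\alpha)=\max_{z\in[-1,1]}
   \Bigl\{\frac\beta r\alpha^2z^2-\alpha\kappa(z)\Bigr\}.
\]
If $p_x$ has mean $z_x$, then
$\Phi(p)=(\beta/r)(\EE_xw_xz_x)^2-\EE_x\kappa(z_x)+O(L/N)$. Convexity of
$\kappa$ and Proposition~\ref{prop:gap} give $F=g(\EE_xw_x)+o(1)$. If the
$w_x$ are independent Bernoulli variables with mean $\alpha$, it follows that
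$F\to g(\alpha)$ in probability.

Let $t=48r\eps/\beta\le1/2$. Taking $z=1/2$ shows that
$g(1/2)\ge\beta/(16r)$. Using the maximizer for $\alpha=1/2$ at
$\alpha=(1+t)/2$ shows that $g((1+t)/2)\ge(1+t)g(1/2)$. These two values of
$\alpha$ therefore give limiting free energies that differ by at least
$3\eps$.

Suppose the algorithm touches at most $m$ vertices. Reveal $w_x$ when $x$ is
first touched. These bits determine all answers, and each is a fresh
Bernoulli variable, whichever vertex is chosen. Each bit contributes at most
$t^2$ to the divergence of the transcript under $(1+t)/2$ from the transcript
under $1/2$. By Pinsker's inequality, $\sqrt{mt^2/2}\ge1/3-o(1)$. Hence
$m=\Omega(t^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use the second-moment method for spiked matrices; see, for
example,~\cite{pwbm}. Take uniform priors on $\{-1,1\}$ and
$\theta_{(x,y)}(c,c')=w_{xy}cc'$, with one sign $w_{xy}$ for each unordered
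pair. Under the first distribution, the signs are independent and uniform.
Hoeffding's inequality and a union bound over $\sigma$ show that $F\le o(1)$
with probability tending to one. Under the second, draw a uniform
$z\in\{-1,1\}^V$, and then draw independent signs with means
$\lambda z_xz_y$, where $\lambda=4/\beta$. With probability tending to one,
\[
 F\ge H(z)/N-\log2=2-\log2-o(1).
\]
The gap exceeds $1\ge2\eps$ for large $N$.

Condition on the algorithm's set $E$ of at most $m$ queried pairs. Let
$S=\sum_{\{x,y\}\in E}\zeta_x\zeta_y$ for independent uniform signs
$\zeta_x$. The $\chi^2$ divergence of the answers under the second
distribution from those under the first satisfies
\[
 1+\chi^2=\EE\prod_{\{x,y\}\in E}(1+\lambda^2\zeta_x\zeta_y)
 \le\EE\exp(\lambda^2S).
\]
We have $\EE S=0$ and $\EE S^2\le m$. Hypercontractivity for polynomials of
degree two gives $(\EE|S|^j)^{1/j}\le(j-1)\sqrt m$ for
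$j\ge2$~\cite[Theorem~9.21]{odonnell}. Expanding the exponential and using
$j^j/j!\le e^j$, we get $\chi^2\le\sum_{j\ge2}(e\lambda^2\sqrt m)^j$. If
$e\lambda^2\sqrt m\le1/4$, then $\chi^2\le1/12$, and the total variation
distance is less than $1/6$. Therefore
$m=\Omega(\lambda^{-4})=\Omega(\beta^4)$.
\end{proof}

\section*{AI disclosure}
The results, proofs, and text of this paper were produced by Claude, an AI
model developed by Anthropic. The proofs have not been checked by a human
reader or by a proof assistant.

\appendix

\section{Proof of the mean-field error bound}
\label{app:gap}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The lower bound follows from~\eqref{eq:gibbs}. For the upper bound, draw
$\sigma\sim\cG$ and let $\bar p_x$ be the conditional law of $\sigma_x$ given
$\sigma_1,\ldots,\sigma_{x-1}$. These laws are the marginals of a random
product distribution $\bar p$. The terms of $H$ that involve $x$ sum to a
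number in $[-\beta,\beta]$. Hence the law of $\sigma_x$ given all other labels
is at most $e^{2\beta}\pi_x$. Averaging gives $\bar p_x\le e^{2\beta}\pi_x$.

Write $H(p)$ for the mean of $H$ under a product distribution $p$. The chain
rule for relative entropy gives
\[
 NF=\EE H(\sigma)-\KL(\cG\|\pi)
   =\EE H(\sigma)-\EE\sum_x\KL(\bar p_x\|\pi_x).
\]
Since $\Phi(\bar p)\le F^*$ always, we obtain
\begin{equation}
 N(F-F^*)\le\EE[H(\sigma)-H(\bar p)].
 \label{eq:gap-reduction}
\end{equation}

Fix $y\in V^{r-1}$ and $b\in\Sigma^{r-1}$. For $x\in V$, define
$b^x\in\Sigma^{r-1}$ by $b^x_i=\sigma_{y_i}$ if $y_i<x$, and $b^x_i=b_i$
otherwise. Put
\[
 S_y(b)=\sum_{x=1}^N
   \ip{\delta_{\sigma_x}-\bar p_x}{\theta_{(x,y)}(\cdot,b^x)}.
\]
The vector $b^x$ is determined by $\sigma_1,\ldots,\sigma_{x-1}$. The summands
are therefore martingale differences with conditional range at most two, and
$S_y(b)$ is $\sqrt N$-subgaussian.

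Replace the marginals $\bar p_x$ by $\delta_{\sigma_x}$ one at a time, in
increasing order of $x$. Since $H(p)$ is linear in each marginal, summing the
changes gives
\[
 H(\sigma)-H(\bar p)=\beta\,\EE_y\ip{\bar p_y}{S_y}.
\]
We have $\KL(\bar p_y\|\pi_y)\le2\beta(r-1)\le2L$. For each $y$,
Lemma~\ref{lem:tilt}(a) now gives $\EE\ip{\bar p_y}{S_y}\le2\sqrt{NL}$.
Substituting into~\eqref{eq:gap-reduction} proves the proposition.
\end{proof}

\section{Proof of the maximal inequality}
\label{app:maximal}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
Let $X$ be one of the variables, and let $|\lambda|\le1/(4b)$. Using
$\log z\le z-1$ and then the Cauchy--Schwarz inequality,
\begin{align*}
 \log\EE e^{\lambda(X-\EE X)}
 &\le\EE\bigl[e^{\lambda X}-1-\lambda X\bigr]
 \le\frac{\lambda^2}2\EE\bigl[X^2e^{|X|/(4b)}\bigr]\\
 &\le\frac{\lambda^2}2\bigl(\EE|X|\bigr)^{1/2}
    \bigl(\EE|X|^3e^{|X|/(2b)}\bigr)^{1/2}.
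\end{align*}
Since $z^3\le11e^{z/2}$ for $z\ge0$, the last expectation is at most $22b^3$.
The whole expression is thus at most $3\lambda^2b^2\sqrt a$. Bound the
exponential of the maximum by the sum of the $2A$ exponentials
$\exp(\pm n'\lambda(\overline X_i-\EE X_i))$. Independence of the copies and
Jensen's inequality give, for $0<\lambda\le1/(4b)$,
\[
 \EE\max_{i\le A}|\overline X_i-\EE X_i|
 \le\frac{\log(2A)}{n'\lambda}+3\lambda b^2\sqrt a.
\]
The lemma follows on taking
$\lambda=b^{-1}\min\bigl\{1/4,\;a^{-1/4}\sqrt{\log(2A)/n'}\bigr\}$.
\end{proof}

\end{document}
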